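# Vertical Linear Complementarity Problems with Uniformly Non-Singular Entropic Newton Matrices Are PromiseUEOPL-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entropy function based continuation method solves a vertical linear complementarity problem (VLCP) by applying Newton's method to a family of smooth equations. We determine the computational complexity of the rational VLCPs whose Newton matrices are uniformly non-singular over all points and all smoothing parameters. This class contains every vertical block $P$-matrix problem. We prove that it is complete for the promise class PromiseUEOPL, even if each block has at most two rows and the solution is strictly complementary. Consequently, if sub-exponentially secure indistinguishability obfuscation and injective one-way functions exist, no algorithm solves all these problems in polynomial time. The hard instances are not claimed to have $P_0$-matrices.

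**Mathematics Subject Classifications.** 90C33, 68Q17, 65H20

**Key words:** Computational complexity, Entropy function, Finite termination, Non-singularity assumption, Vertical linear complementarity problems

## 1. Introduction

Let $N$ be a vertical block matrix with blocks $N^i\in R^{m_i\times n}$, $i=1,\dots,n$, and let $q$ be partitioned in the same way. Write $s^i_0(x):=x_i$ and $s^i_j(x):=N^i_jx+q^i_j$ for $1\le j\le m_i$. The vertical linear complementarity problem (VLCP) of Cottle and Dantzig [5] asks for a zero of the map $H$ with components

$$H_i(x):=\min_{0\le j\le m_i}s^i_j(x).$$

If all $m_i=1$, it is an ordinary linear complementarity problem (LCP). The continuation methods of [7, 18, 19] replace $H$ by its entropic approximation

$$H_i(x,\mu):=-\mu\ln\sum_{j=0}^{m_i}\exp\bigl(-s^i_j(x)/\mu\bigr),\qquad \mu>0,$$

and take Newton steps while $\mu$ decreases to zero.

Fang, Han, Huang and Birbil [7] proved that such a method stops at an exact solution after finitely many iterations. They assumed that $N$ is a vertical block $P_0$ and $R_0$ matrix, and that either strict complementarity holds or the solution is unique. The $P_0$ property enters their proof only to make the Newton matrices non-singular.

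It is natural to ask whether non-singularity can also make "finite" into "polynomial". We study this question under the global form of the non-singularity assumption:

$$\Gamma:=\sup_{x\in R^n,\ \mu>0}\bigl\|\nabla_xH(x,\mu)^{-1}\bigr\|<\infty. \tag{U}$$

No bound on the size of $\Gamma$ is imposed. Assumption (U) implies the $R_0$ property and uniqueness of the solution, and it holds for every vertical block $P$-matrix. For an ordinary LCP with $N-I$ non-singular, it is equivalent to $N$ being a $P$-matrix (Lemma 2.1). Thus (U) is a vertical extension of the $P$-matrix LCP, defined by what Newton's method needs.

The $P$-matrix LCP can be solved in time polynomial in the input length and the handicap of the matrix [6, 13, 14], but the handicap may be exponential. Particular algorithms are known to take exponential time [16]. Fearnley, Gordon, Mehta and Savani [9] placed the problem in the class UEOPL (unique end of potential line) and asked whether it is complete. The complete problems in [9] are specified by circuits. Completeness results with linear data are known for bimatrix games [4] and for stationary points of quadratic programs [8]. They concern the classes PPAD and CLS, and their solutions need not be unique.

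In this paper we settle the complexity of VLCP under (U). The reference problem is the sink-of-verifiable-line problem (SVL) of Definition 2.1. It is complete for PromiseUEOPL, the promise version of UEOPL.

THEOREM 1.1. *For rational data in binary encoding, the following promise problems are polynomial-time equivalent:*

(a) *SVL;*

(b) *VLCP under* (U), *with all $m_i\le2$ and a strictly complementary solution;*

(c) *VLCP under* (U);

(d) *VLCP for which $H$ is a homeomorphism of $R^n$.*

*In particular, each of them is PromiseUEOPL-complete.*

To our knowledge, this is the first completeness theorem in this class for a linear complementarity problem. It yields a conditional lower bound for all algorithms (Corollary 5.1). It does not settle the $P$-matrix LCP, to which vertical block $P$-matrix problems reduce [3].

The proof uses the vertical structure together with the associativity of the entropy function. Because of associativity, a block with two rows can read the smoothed residual of another block *exactly*, for every $\mu$. We use such blocks to monitor a simulated circuit. Whenever the simulation is wrong, they add large positive numbers to the diagonal of a reduced Newton matrix, and they never add anything off the diagonal.

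The paper is organized as follows. Section 2 collects basic facts. Section 3 constructs a VLCP from an SVL instance, and Section 4 proves that it satisfies (U). Section 5 gives the converse reduction and completes the proof of Theorem 1.1.

## 2. Basic concepts and properties

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $a_+:=\max\{a,0\}$. A *piece* is an affine map $H_\pi(x)=(s^i_{\pi(i)}(x))_{i=1}^n$, where $0\le\pi(i)\le m_i$. A solution is *strictly complementary* if each minimum defining $H$ is attained by only one index.

We use two standard facts. First, $0\le H_i(x)-H_i(x,\mu)\le\mu\ln(m_i+1)$. Second, the $i$th row of $\nabla_xH(x,\mu)$ is a convex combination of the gradients of $s^i_0,\dots,s^i_{m_i}$. The Newton matrices are therefore bounded. By Cramer's rule, (U) holds as soon as their determinants have a positive lower bound.

LEMMA 2.1.

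(i) *Under* (U), *$H$ is a homeomorphism of $R^n$, the VLCP has exactly one solution, and $N$ is a vertical block $R_0$-matrix.*

(ii) *If $N$ is a vertical block $P$-matrix, then* (U) *holds.*

(iii) *If all $m_i=1$, $N-I$ is non-singular and* (U) *holds, then $N$ is a $P$-matrix.*

*Proof.*

(i) Hadamard's theorem [17, Theorem 5.3.10] says that a $C^1$ map of $R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $R^n$. Hence $H(\cdot,\mu)$ has a $\Gamma$-Lipschitz inverse. Letting $\mu\to0$ gives

$$\|x-x'\|\le\Gamma\|H(x)-H(x')\|.$$

If $H(x_\mu,\mu)=b$, then $H(x_\mu)\to b$, so $x_\mu$ converges to a preimage of $b$. Thus $H$ is a homeomorphism. The inequality also gives $\lim_{t\to\infty}\|H(tx)\|/t\ge\|x\|/\Gamma$, which implies the $R_0$ property.

(ii) By multilinearity, $\det\nabla_xH(x,\mu)$ is a convex combination of the determinants of the pieces. These are principal minors of representative submatrices, so they are positive.

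(iii) Here $\nabla_xH(x,\mu)=I+\operatorname{diag}(\lambda)(N-I)$, where $1/\lambda_i=1+\exp(((N-I)x+q)_i/\mu)$. The vector $\lambda$ ranges over all of $(0,1)^n$. By (U), the matrix remains non-singular on $[0,1]^n$, so its determinant is positive there. The vertices of this cube give the principal minors of $N$. □

DEFINITION 2.1. An instance of *SVL* consists of a string $v_0\in\{0,1\}^p$, an integer $T$ in binary, and Boolean circuits $S$ and $V$. Put $v_{t+1}:=S(v_t)$. It is promised that, for $0\le t\le T$,

$$V(v,t)=1\iff v=v_t.$$

The task is to find $v_T$.

PromiseUEOPL reduces to SVL by [9], and the converse follows from [2, 9, 11]. We may assume $T=2^h$ with $h\ge1$: append a counter to each string, and let only the counter change after the original last step.

A *rectifier circuit* with input $y\in R^d$ has gates

$$z_k=g_k(y,z)_+\quad(1\le k\le K),\qquad g(y,z)=Ay+Bz+g^0,$$

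where the data are rational and $B$ is strictly lower triangular. Let $z(y)$ be the vector of gate values. The output is $f(y)=Ez(y)\in R^d$, where $E$ selects $d$ gates. Gates for which $g_k$ is the zero form are discarded.

Such circuits can form affine combinations, maxima and minima. They also extend any Boolean circuit to inputs and values in $[0,1]$, by $\neg a=1-a$ and $a\wedge b=(a+b-1)_+$.

For $\theta\in[0,1]^K$ and $\Theta:=\operatorname{diag}(\theta)$, define

$$Z(\theta):=(I-\Theta B)^{-1}\Theta A,\qquad F(\theta):=EZ(\theta).$$

Thus $F(\theta)\eta$ is the increment of the output when the input has increment $\eta$ and gate $k$ has slope $\theta_k$. We call $\theta$ *compatible with $y$* if

$$g_k(y,z(y))\ge1\ \Rightarrow\ \theta_k=1,\qquad g_k(y,z(y))\le-1\ \Rightarrow\ \theta_k=0.$$

LEMMA 2.2. *Let $a:=\lceil1+\|A\|+\|B\|\rceil$ and $G:=2K^2a^{2K+2}$. For all $\theta,\theta'\in[0,1]^K$ and all $y,z$,*

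$$\|F(\theta)\|\le G,\qquad \|F(\theta)-F(\theta')\|\le G\|\theta-\theta'\|,$$

$$\|g(y,z)-g(y,z(y))\|\le G\,\|z-g(y,z)_+\|.$$

*Proof.* Since $\Theta B$ is nilpotent, $\|(I-\Theta B)^{-1}\|\le Ka^K$. This gives the first bound. The second follows from

$$Z(\theta)-Z(\theta')=(I-\Theta B)^{-1}(\Theta-\Theta')(A+BZ(\theta')).$$

For the third, note that $(I-\Theta B)(z-z(y))=z-g(y,z)_+$ for suitable secant slopes $\theta\in[0,1]^K$ of the function $a\mapsto a_+$. □

## 3. Proposed construction

Fix an SVL instance with $T=2^h$. We first build a circuit whose fixed points reveal $v_T$. Its input is $y=(y^1,\dots,y^h)$ with $y^\ell\in R^p$, so that $d=hp$. We call $\ell$ the *level* of the coordinates of $y^\ell$.

Level $\ell$ handles a stretch of $2^\ell$ steps of the line. It stores the midpoint of that stretch and then directs the lower levels to the second half. This halving scheme comes from reversible pebbling [1], and a discrete version underlies the hardness proof for one-permutation discrete contraction in [9]. Here we need a continuous version whose linearizations are controlled at every point.

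Put

$$[a]:=a_+-(a-1)_+,\qquad \operatorname{bit}(a):=(3a-1)_+-(3a-2)_+,\qquad \alpha_\ell:=\frac{h-\ell}{12h}\quad(0\le\ell\le h).$$

Scalar operations act on vectors componentwise.

CONSTRUCTION 3.1.

*Step 1.* For $\ell=h,\dots,1$, compute from $y^\ell,\dots,y^h$

$$r^\ell:=\operatorname{bit}(y^\ell),\qquad \delta_\ell:=\max_i\min\{|y^\ell_i|,|y^\ell_i-1|\}+1-V(r^\ell,\,t_\ell+2^{\ell-1}),$$

$$\sigma_\ell:=[2-12\delta_\ell],\qquad c_\ell:=\operatorname{bit}(\sigma_\ell),\qquad \omega_\ell:=\min\{\sigma_\ell,1-\sigma_\ell\}.$$

Here $t_\ell:=\sum_{j>\ell}c_j2^{j-1}$, and the second argument of $V$ is supplied as the digit string $(c_h,\dots,c_{\ell+1},1,0,\dots,0)$.

*Step 2.* Compute $o\in[0,1]^p$ by extending the following Boolean circuit in the $c_j$ and $r^j$. It returns $S(r^j)$ for the least $j$ with $c_j=1$, and $S(v_0)$ if there is no such $j$.

*Step 3.* For $\ell=1,\dots,h$, compute

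$$\beta_\ell:=[2-6\delta_\ell],\qquad u^\ell:=o+\max\{-\beta_\ell,\min\{\beta_\ell,\,r^\ell-o\}\},$$

$$\Delta_\ell:=\max\Bigl\{0,\ \max_{j>\ell}\omega_j,\ \max_{j<\ell}\|y^j-f^j\|\Bigr\},\qquad e_\ell:=1-24h(\Delta_\ell-\alpha_\ell)_+,$$

$$f^\ell:=\bigl(e_\ell+\operatorname{bit}(u^\ell)-1\bigr)_+.$$

The subcircuit for $e_\ell$ has only the inputs $\omega_j$ $(j>\ell)$ and $y^j-f^j$ $(j<\ell)$. The output is $f=(f^1,\dots,f^h)$.

This circuit has polynomial size, and $f(y)\in[0,1]^d$ for every $y$.

LEMMA 3.1. *Let $y\in R^d$ and let $\theta$ be compatible with $y$.*

(i) *If $y=f(y)$, then $o=v_T$.*

(ii) *If $\eta^j=0$ for all $j>\ell$ and $\eta^j=(F(\theta)\eta)^j$ for all $j<\ell$, then $(F(\theta)\eta)^\ell=0$.*

(iii) *If $\|y^j\|>3$, then the rows of $F(\theta)$ of all levels $\ell>j$ vanish.*

*Proof.* If $\omega_j\le1/12$, then $c_j\in\{0,1\}$. When $c_j\in\{0,1\}$ for all $j>\ell$, put $w^\ell:=v_{t_\ell+2^{\ell-1}}$. In that situation

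$$\delta_\ell<\tfrac13\ \text{ or }\ \|y^\ell-w^\ell\|<\tfrac13\quad\Longrightarrow\quad r^\ell=w^\ell\ \text{ and }\ \delta_\ell=\|y^\ell-w^\ell\|. \tag{1}$$

Indeed, either inequality makes $r^\ell$ the 0–1 vector nearest to $y^\ell$, and then the promise on $V$ applies.

We prove two statements by induction on $\ell$.

- $(A_\ell)$ If $\Delta_\ell\le\alpha_{\ell-1}$, then $u^\ell=w^\ell$.
- $(B_\ell)$ If $\omega_j\le\alpha_\ell$ for all $j>\ell$ and $\|y^j-f^j\|\le\alpha_\ell$ for all $j\le\ell$, then $o=v_{t_\ell+2^\ell}$.

Under the hypothesis of $(B_0)$, all $c_j$ are 0 or 1. If they all vanish, then $t_0=0$ and $o=v_1$. Otherwise let $j$ be least with $c_j=1$. Then $\delta_j<1/6$, so (1) gives $r^j=w^j=v_{t_0}$. Hence $o=v_{t_0+1}$.

Assume $(B_{\ell-1})$, and let $\Delta_\ell\le\alpha_{\ell-1}$. If $\delta_\ell\le1/6$, then $\beta_\ell=1$ and $u^\ell=r^\ell=w^\ell$. If $\delta_\ell>1/6$, then $\sigma_\ell=c_\ell=\omega_\ell=0$ and $t_{\ell-1}=t_\ell$, so $(B_{\ell-1})$ gives $o=w^\ell$. In this case either $\beta_\ell=0$, or $\delta_\ell<1/3$ and $r^\ell=w^\ell$. Both possibilities give $u^\ell=w^\ell$. This proves $(A_\ell)$.

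The hypothesis of $(B_\ell)$ implies $\Delta_\ell\le\alpha_\ell$. So $e_\ell=1$, and $f^\ell=w^\ell$ by $(A_\ell)$. Now (1) gives $\delta_\ell\le1/12$. Therefore $c_\ell=1$, $\omega_\ell=0$ and $t_{\ell-1}=t_\ell+2^{\ell-1}$. Applying $(B_{\ell-1})$ proves $(B_\ell)$.

(i) This is $(B_h)$.

(ii) Suppose first that $\Delta_\ell\ge\alpha_{\ell-1}$. Then $e_\ell\le-1$, so the output gates of level $\ell$ have inputs at most $-1$. Their slopes are zero, and the rows of $F(\theta)$ of level $\ell$ vanish.

Otherwise $u^\ell$ is a 0–1 vector by $(A_\ell)$. The two gates of each $\operatorname{bit}(u^\ell_i)$ then have inputs $(-1,-2)$ or $(2,1)$. Their slopes agree, so $\operatorname{bit}(u^\ell)$ has increment zero. By the hypothesis on $\eta$, all inputs of the subcircuit for $e_\ell$ have increment zero. Hence so do $e_\ell$ and $f^\ell$.

(iii) Here $\Delta_\ell>2$ for all $\ell>j$, and the first case in the proof of (ii) applies. □

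Simulating gates by complementarity conditions is standard; see, for example, [15]. A direct simulation does not ensure (U). At a general point the gates have large residuals, and their slopes need not be compatible with $y$. The next construction adds blocks that monitor these residuals. Define

$$\varepsilon:=\frac1{4d(1+G)^d},\qquad \tau_\ell:=3^{h+1-\ell},\qquad M:=\frac{6G\tau_1}{\varepsilon},\qquad \Lambda:=\frac{8(K+1)}{\varepsilon^3},$$

and $\kappa:=1+\Lambda(K+1)$. For a coordinate $i$ of level $\ell$, write $\tau(i):=\tau_\ell$.

CONSTRUCTION 3.2.

*Step 1.* Let $x$ consist of variables $\zeta_k$ $(1\le k\le K)$ and $P_{ik},Q_{ik}$ $(1\le i\le d,\ 0\le k\le K)$. Define affine functions of $x$ by

$$y_i:=\frac1\kappa\Bigl(\frac{(E\zeta)_i}{M}-\Lambda\sum_{k=0}^K\bigl(P_{ik}-Q_{ik}+\tau(i)\bigr)\Bigr),\qquad \gamma_k:=M\,g_k(y,\zeta/M). \tag{2}$$

*Step 2.* Give each variable the following block, where $k\ge1$.

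| Variable | First row | Second row |
|---|---|---|
| $\zeta_k$ | $\zeta_k-\gamma_k$ | none |
| $P_{i0}$ | $P_{i0}-y_i+\tau(i)$ | none |
| $Q_{i0}$ | $Q_{i0}-y_i-\tau(i)$ | none |
| $P_{ik}$ | $P_{ik}-y_i+\tau(i)+\zeta_k$ | $P_{ik}-y_i+\tau(i)+\zeta_k-\gamma_k$ |
| $Q_{ik}$ | $Q_{ik}-y_i-\tau(i)+\zeta_k$ | $Q_{ik}-y_i-\tau(i)+\zeta_k-\gamma_k$ |

This is a VLCP with all $m_i\le2$. Its data can be computed in polynomial time.

Put $\phi(a):=\mu\ln(1+\exp(a/\mu))$. The component of $H(x,\mu)$ belonging to $\zeta_k$ is

$$\xi_k:=\zeta_k-\phi(\gamma_k). \tag{3}$$

Set $\xi_0:=0$. For $k\ge1$,

$$\exp(-\zeta_k/\mu)+\exp(-(\zeta_k-\gamma_k)/\mu)=\exp(-\xi_k/\mu).$$

Hence, for every $k\ge0$, the components belonging to $P_{ik}$ and $Q_{ik}$ are exactly

$$P_{ik}-\phi\bigl(y_i-\xi_k-\tau(i)\bigr),\qquad Q_{ik}-\phi\bigl(y_i-\xi_k+\tau(i)\bigr). \tag{4}$$

With $\phi(a)=a_+$, formulas (3) and (4) describe $H(x)$.

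THEOREM 3.1. *If $x$ solves the VLCP of Construction 3.2, then the vector $y$ in* (2) *satisfies $y=f(y)$. Hence evaluating the circuit at $y$ gives $o=v_T$.*

*Proof.* All $\xi_k$ vanish, so $\zeta=Mz(y)$. Substituting (4) into (2) gives

$$y_i+\Lambda(K+1)\bigl((y_i-\tau(i))_+-(-y_i-\tau(i))_+\bigr)=f_i(y).$$

The right-hand side lies in $[0,1]$, which is impossible if $|y_i|>\tau(i)$. Thus $y=f(y)$, and Lemma 3.1(i) applies. □

## 4. Uniform non-singularity

In this section $H$ comes from Construction 3.2. Fix an arbitrary $x$ and $\mu>0$. Let $\psi(a):=1/(1+\exp(-a))$, so that $\phi'(a)=\psi(a/\mu)$. Define $\theta_k:=\psi(\gamma_k/\mu)$, and let $D$ be the diagonal matrix with entries

$$D_i:=\Lambda\sum_{k=0}^K\left(\psi\Bigl(\frac{y_i-\xi_k-\tau(i)}{\mu}\Bigr)+\psi\Bigl(\frac{\xi_k-y_i-\tau(i)}{\mu}\Bigr)\right).$$

LEMMA 4.1. $\det\nabla_xH(x,\mu)=\kappa^{-d}\det\bigl(I+D-F(\theta)\bigr)$.

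*Proof.* Let $\hat H(x,y)$ be the map (3)–(4) with $y$ treated as an independent variable. Let $W$ be the linear part of the map $x\mapsto y$ in (2). Then

$$\nabla_xH=\nabla_x\hat H+(\nabla_y\hat H)W.$$

If the $\zeta_k$ are listed first, $\nabla_x\hat H$ is lower triangular with unit diagonal. Put $X:=-(\nabla_x\hat H)^{-1}\nabla_y\hat H$. It follows that

$$\det\nabla_xH=\det(I-XW)=\det(I-WX).$$

For an increment $\eta$ of $y$, the vector $X\eta$ is the increment of $x$ that keeps every component of $\hat H$ fixed to first order. In particular, it keeps the $\xi_k$ fixed. By (3), the increment of $\zeta$ is $MZ(\theta)\eta$. By (4), the increments of $P_{ik}$ and $Q_{ik}$ are

$$\psi\Bigl(\frac{y_i-\xi_k-\tau(i)}\mu\Bigr)\eta_i\qquad\text{and}\qquad \psi\Bigl(\frac{y_i-\xi_k+\tau(i)}\mu\Bigr)\eta_i.$$

Substituting these into (2) and using $1-\psi(a)=\psi(-a)$ gives $\kappa(I-WX)=I+D-F(\theta)$. □

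Let $\nu:=\max_k|\xi_k|$. Call a coordinate $i$ *free* if $D_i\le\varepsilon$, and *locked* if $D_i\ge1/\varepsilon$. The thresholds $\tau_\ell$ make the higher levels lock first.

LEMMA 4.2.

(i) *If $\nu\ge2\tau_1$ or $\mu\ge\tau_1$, then every coordinate is locked.*

(ii) *If a coordinate $j$ is not free and $|y_j|\le3$, then every coordinate of higher level is locked.*

*Proof.* Put $b_i:=\bigl(\tau(i)-\max_{0\le k\le K}|y_i-\xi_k|\bigr)_+$. The inequalities

$$\tfrac12\exp(\min\{a,0\})\le\psi(a)\le\exp(\min\{a,0\})$$

give

$$\tfrac12\Lambda\exp(-b_i/\mu)\le D_i\le2(K+1)\Lambda\exp(-b_i/\mu). \tag{5}$$

Since $\xi_0=0$, we have $\max_k|y_i-\xi_k|\ge\nu/2$. Therefore

$$b_i\le(\tau(i)-\nu/2)_+. \tag{6}$$

(i) By (6), $b_i\le\mu$. Hence $D_i\ge\Lambda/6\ge1/\varepsilon$.

(ii) Let $i$ have higher level than $j$. Then $\tau(j)-3\ge2\tau(i)$, and so

$$b_j\ge(\tau(j)-3-\nu)_+\ge(2\tau(i)-\nu)_+\ge2b_i.$$

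Using both sides of (5) and $D_j>\varepsilon$, we obtain

$$D_i\ge\frac\Lambda2\exp\Bigl(-\frac{b_j}{2\mu}\Bigr)\ge\frac\Lambda2\Bigl(\frac{\varepsilon}{2(K+1)\Lambda}\Bigr)^{1/2}=\frac1\varepsilon.\qquad\square$$

We can now prove the main result of this section.

THEOREM 4.1. *For the VLCP of Construction 3.2,*

$$\det\nabla_xH(x,\mu)\ge\tfrac12\kappa^{-d}\qquad\text{for all } x \text{ and all } \mu>0.$$

*Consequently,* (U) *holds.*

*Proof.* Put $C:=(I+D)^{-1}F(\theta)$, so that $\|C\|\le G$. Since $\det(I+D)\ge1$, Lemma 4.1 reduces the claim to $\det(I-C)\ge1/2$. We shall find a matrix $\bar C$ with

$$\|\bar C\|\le G,\qquad \|C-\bar C\|\le2G\varepsilon,\qquad \det(I-\bar C)=1. \tag{7}$$

This suffices. Indeed, replacing one row at a time and using Hadamard's inequality gives

$$|\det(I-C)-\det(I-\bar C)|\le d(1+G)^{d-1}\cdot2G\varepsilon\le\tfrac12.$$

*Case 1: $\nu\ge2\tau_1$ or $\mu\ge\tau_1$.* Every coordinate is locked, so $\|C\|\le G\varepsilon$. Take $\bar C:=0$.

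*Case 2: $\nu<2\tau_1$ and $\mu<\tau_1$.* Let $z:=\zeta/M$. From (3) and $0\le\phi(a)-a_+\le\mu\ln2$ we get $\|z-g(y,z)_+\|\le3\tau_1/M$. Lemma 2.2 then gives

$$\|\gamma/M-g(y,z(y))\|\le3G\tau_1/M\le\tfrac12.$$

If $g_k(y,z(y))\ge1$, it follows that $\gamma_k\ge M/2$ and

$$1-\theta_k\le\exp(-M/(2\tau_1))\le\varepsilon.$$

Likewise, $\theta_k\le\varepsilon$ if $g_k(y,z(y))\le-1$. Hence some $\bar\theta$ compatible with $y$ satisfies $\|\theta-\bar\theta\|\le\varepsilon$. With $\bar F:=F(\bar\theta)$, we have

$$\|F(\theta)-\bar F\|\le G\varepsilon. \tag{8}$$

Let $\ell$ be the lowest level containing a coordinate $j$ that is not free. If all coordinates are free, put $\ell:=h$. Define the rows of $\bar C$ by

$$\bar C_i:=\begin{cases}\bar F_i&\text{if } i \text{ has level below }\ell,\\ \bar F_i/(1+D_i)&\text{if } i\text{ has level }\ell,\\ 0&\text{if } i\text{ has level above }\ell.\end{cases}$$

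Clearly $\|\bar C\|\le G$. We next bound the rows of $C-\bar C$ in the sum norm.

- Below level $\ell$ all coordinates are free, so (8) gives the bound $2G\varepsilon$.
- At level $\ell$, (8) gives the bound $G\varepsilon$.
- Above level $\ell$, if $|y_j|\le3$, all coordinates are locked by Lemma 4.2(ii). This gives the bound $G\varepsilon$.
- Above level $\ell$, if $|y_j|>3$, the rows of $\bar F$ vanish by Lemma 3.1(iii). Then (8) gives the bound $G\varepsilon$.

It remains to compute $\det(I-\bar C)$. Let $L_k$ be the principal submatrix of $I-\bar C$ on levels $1,\dots,k$, with $\det L_0:=1$. Suppose that $k\le\ell$ and $\det L_{k-1}=1$. Given $\eta^k$, there are unique $\eta^1,\dots,\eta^{k-1}$ such that $\eta=(\eta^1,\dots,\eta^k,0,\dots,0)$ makes $(I-\bar C)\eta$ vanish on the levels below $k$.

On those levels the rows of $\bar C$ and $\bar F$ agree. Lemma 3.1(ii) therefore gives $(\bar F\eta)^k=0$, and so $((I-\bar C)\eta)^k=\eta^k$. Thus the Schur complement of $L_{k-1}$ in $L_k$ is the identity, and $\det L_k=1$.

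By induction, $\det L_\ell=1$. The rows of $I-\bar C$ above level $\ell$ are rows of the identity matrix. Hence $\det(I-\bar C)=1$, which proves (7). □

## 5. Completeness

We now consider an arbitrary rational VLCP for which $H$ is a homeomorphism. A *wall* is a hyperplane of the form $\{x:s^i_j(x)=s^i_{j'}(x)\}$. A *chamber* is a component of the complement of the walls.

On each chamber, $H$ agrees with a piece. This piece can be read off from the sign vector of the chamber, and it is non-singular because $H$ is injective. Every point lies in the closure of a chamber. We call a rational object *small* if its encoding length is bounded by a polynomial in that of $(N,q)$.

The converse reduction follows the path used by Katzenelson [12] and by Fujisawa and Kuh [10] for piecewise linear networks.

THEOREM 5.1. *The rational VLCP for which $H$ is a homeomorphism reduces to SVL in polynomial time.*

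*Proof.* For every piece $H_\pi$, consider two kinds of sets:

1. the linear span of $H_\pi(\Omega\cap\Omega')$, where $\Omega$ and $\Omega'$ are distinct walls;
2. the affine subspace $H_\pi(\Omega)$, where $\Omega$ is a wall.

Each has dimension at most $n-1$ and lies in a small hyperplane. So does its preimage under any non-singular piece. By Cauchy's bound on the roots of a polynomial, the point $x^0:=(\rho,\rho^2,\dots,\rho^n)$ avoids all these hyperplanes when $\rho$ is a sufficiently large power of two with polynomially many bits. Then $H(x^0)$ lies in none of the listed sets.

Define

$$x(t):=H^{-1}\bigl((1-t)H(x^0)\bigr),\qquad 0\le t\le1.$$

Call $t<1$ *critical* if $x(t)$ lies on a wall. Since $H(x^0)$ avoids the sets of the first kind, this wall is unique. Since it avoids those of the second kind, no wall and active piece occur together at two critical times. Hence there are finitely many critical times.

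Just after a critical time, the path lies in a chamber and is affine in $t$. Every critical time is therefore the root of a small non-constant affine function. Its denominator is at most some computable bound $Y$ with polynomially many bits.

Choose a power of two $T>Y^2$. Each interval $[k/T,(k+1)/T]$ contains at most one critical time. It follows that $x((k+1)/T)$ lies in the closure of a chamber whose sign vector differs from that of $x(k/T)$ in at most one entry. There are polynomially many such sign vectors. We can thus compute $x((k+1)/T)$ from $x(k/T)$ in polynomial time, by solving the corresponding linear systems and testing the results.

Let $v_k$ be a canonical fixed-length encoding of $(k,x(k/T))$. The procedure above gives the circuit $S$. The circuit $V(v,k)$ checks that $v$ is the canonical encoding of a pair $(k,x)$ with $H(x)=(1-k/T)H(x^0)$. Injectivity of $H$ gives the promise, and $v_T$ contains the solution. □

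A small translation makes the solution strictly complementary.

LEMMA 5.1. *Suppose that a rational VLCP satisfies* (U) *and that $s^i_0,\dots,s^i_{m_i}$ are distinct affine functions for each $i$. Then it reduces in polynomial time to a VLCP with the same matrix that satisfies* (U) *and has a strictly complementary solution.*

*Proof.* Let $b:=(\rho,\rho^2,\dots,\rho^n)$, and replace $q^i_j$ by $q^i_j+N^i_jb-b_i$. The new smoothed map is $H(x+b,\mu)-b$, so (U) is preserved.

Let $H_\pi$ be a non-singular piece of the original problem, and let $j\ne j'$. The value of $s^i_j-s^i_{j'}$ at $H_\pi^{-1}(b)$ is a small non-zero polynomial in $\rho$. We can choose $\rho>0$, with polynomially many bits, so that all these values have the signs of their lowest non-zero coefficients.

Then exactly one piece $H_\pi$ is active at $H^{-1}(b)$, which is strict complementarity for the new problem. The inequalities that make $H_\pi$ active remain valid, in weak form, at $\rho=0$. Hence $H_\pi^{-1}(0)$ solves the original problem. □

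*Proof of Theorem 1.1.* Theorems 3.1 and 4.1 reduce (a) to a VLCP that satisfies (U) and has all $m_i\le2$. In Construction 3.2 the pair $(y,\zeta)$ ranges over all of $R^{d+K}$. Each $\gamma_k$ is a non-zero affine form in $y,\zeta_1,\dots,\zeta_{k-1}$. The functions within each block are therefore distinct, and Lemma 5.1 completes the reduction to (b).

Problem (b) is a special case of (c). Problem (c) is a special case of (d) by Lemma 2.1(i). Finally, (d) reduces to (a) by Theorem 5.1. □

Bitansky, Paneth and Rosen [2] proved that SVL has no probabilistic polynomial-time algorithm if there exist indistinguishability obfuscation for all circuits and injective one-way functions, both sub-exponentially secure. Theorem 1.1 therefore gives the following result.

COROLLARY 5.1. *Under these cryptographic assumptions, no probabilistic polynomial-time algorithm solves all rational VLCPs that satisfy* (U), *have at most two rows in each block, and have a strictly complementary solution.*

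## 6. Conclusion

We have shown that VLCP with uniformly non-singular entropic Newton matrices is PromiseUEOPL-complete. The same holds for finding the zero of a homeomorphism whose $i$th component is the minimum of $x_i$ and at most two affine functions.

The hard instances have the $R_0$ property, a unique and strictly complementary solution, and non-singular Newton matrices everywhere. These are the properties on which the finite termination analysis of [7] rests. Unless SVL is solvable in polynomial time, they cannot by themselves give a polynomial bound for any method. The complexity for vertical block $P_0$ and $R_0$ matrices, and in particular that of the $P$-matrix LCP, is not settled here.
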